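# Region Optimization Generalizes: A Short Proof by Region Overlap

Claude

*Autonomous unpublished manuscript*

## Abstract

Region optimization trains a physics-informed neural network (PINN) on small neighborhoods of the collocation points. Its main guarantee, due to Wu et al. (2024), says that this improves the generalization bound of stochastic gradient descent (SGD), for both convex and non-convex losses. The existing proof separates overlapping from disjoint regions and, without convexity, early from late iterations. This paper gives a one-page proof that needs neither distinction. Two region gradients are compared at the same parameter, where their common part cancels, and both bounds follow from one linear recursion. The proof recovers the convex bound exactly and sharpens the non-convex one. It also covers the Monte Carlo implementation, with no penalty for gradient estimation error.

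## 1 Introduction

PINNs solve a partial differential equation (PDE) by fitting a network whose residual is small at finitely many collocation points [2]. The equation is meant to hold on a whole domain, so the gap between the loss on the sample and the loss on the domain is a basic concern. Wu et al. [1] proposed *region optimization*, which averages the loss over a cube attached to each point. Their main result [1, Theorem 3.5] bounds the gap for SGD. For convex losses it improves the classical bound of Hardt et al. [3] by the factor $1-|\Omega_r|/|\Omega|$, where $\Omega_r$ is the cube and $\Omega$ the domain. For non-convex losses it subtracts a term proportional to $(|\Omega_r|/|\Omega|)^2$.

To our knowledge, the original proof is the only one available. It follows two runs of SGD on samples that differ in one point, and compares the two region gradients at the two *different* current parameters. The overlap of the regions then becomes entangled with the distance between the runs, and most of the proof is spent on this interaction.

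This paper removes the interaction by comparing the gradients at the *same* parameter. The geometry then enters through one additive term, the expected non-overlapping fraction of two independent regions. The stability tools we use are standard and are credited in Section 2. The contributions are the following:

- We give a self-contained proof of both parts of [1, Theorem 3.5], based on one recursion. It covers the torus and the cube together, and every sampling order that is independent of the data.
- The non-convex bound becomes explicit. It implies the original bound with a constant $J$ at least as large as the original one.
- The same recursion holds when each region is replaced by one random point. The gradient estimation terms in [1, Theorem 3.12] can therefore be dropped.

## 2 Preliminaries

Let $\mathcal L(\theta,x)$ be the loss at a point $x$ of the network with parameters $\theta\in\mathbb R^p$, for example its squared PDE residual. Gradients are taken in $\theta$. The domain $\Omega$ has dimension $d+1$ and finite volume $|\Omega|$. For $r>0$, put $\Omega_r=[0,r]^{d+1}$ and $R_x=x+\Omega_r$. The region loss of [1] is

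$$
\mathcal L_r^{\mathrm{region}}(\theta,x)=\frac1{|\Omega_r|}\int_{R_x}\mathcal L(\theta,z)\,dz .
$$

The collocation points $\mathcal S=(x_1,\dots,x_n)$ are drawn independently from a law $P$ under which $R_x\subseteq\Omega$. This includes both settings of [1]. In its main theorem, $\Omega$ is a torus and $P$ is uniform. In its appendix, $\Omega=[0,l]^{d+1}$ with $r<l/2$, and the overlap is computed for $P$ uniform on $[0,l-r]^{d+1}$.

Our proof draws on two lines of earlier work. Appendix C discusses more distant ones.

**On-average stability.** The expected generalization gap can be written in terms of the effect of replacing one sample point [4, 5]. Hardt et al. [3] bound this effect for SGD through the Lipschitz constants of its steps, and treat an initial period separately for bounded non-convex losses. Lei and Ying [6] average the parameter distance over the replaced index. Nikolakakis et al. [7] observe that after this averaging the sampling order can be arbitrary. We use all of these ideas.

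**Gradient discrepancy.** The triangle inequality that separates a change of parameter from a change of example appears in the growth recursion of [3]. Chatterjee and Zielinski [8] and Banerjee et al. [9] keep the resulting difference of gradients in their bounds. Our observation is that for region losses the overlap controls this difference uniformly in $\theta$, and that this suffices for the whole theorem.

## 3 Method

We first treat exact region gradients and then their sampled version. Complete proofs are in Appendices A and B, and they use no result of [1].

### 3.1 Region Optimization

SGD on the region loss, with step sizes $\alpha_t\ge0$, is the iteration

$$
\theta_t=G_{t,x_{i_t}}(\theta_{t-1}),\qquad 
G_{t,x}(\theta)=\theta-\frac{\alpha_t}{|\Omega_r|}\int_{R_x}\nabla\mathcal L(\theta,z)\,dz,\qquad t=1,\dots,T. \tag{1}
$$

The initial point $\theta_0$ and the indices $i_1,\dots,i_T\in\{1,\dots,n\}$ may have any joint law independent of $\mathcal S$. Sampling with replacement and random permutations are both allowed.

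**Generalization bound.** The error measure and the hypothesis are those of [1]. As usual, the loss is jointly measurable and its expectations are assumed to exist.

**Definition 3.1.** Let $y\sim P$ be independent of the sample and the algorithm. The generalization error in expectation is

$$
\mathcal E_{\mathrm{gen}}=\Big|\,\mathbb E\Big[\mathcal L(\theta_T,y)-\frac1n\sum_{j=1}^n\mathcal L(\theta_T,x_j)\Big]\Big| .
$$

**Assumption 3.2.** For every $z\in\Omega$, the function $\mathcal L(\cdot,z)$ is $L$-Lipschitz and its gradient is $\beta$-Lipschitz.

Under this assumption, one lemma handles a change of parameter and another handles a change of point. The first is classical (see [3]).

**Lemma 3.3 (Change of parameter).** Put $\rho_t=1$ if $\mathcal L$ is convex in $\theta$ and $\alpha_t\le2/\beta$, and $\rho_t=1+\alpha_t\beta$ otherwise. Every point step $\theta\mapsto\theta-\alpha_t\nabla\mathcal L(\theta,z)$ and every region step $G_{t,x}$ is $\rho_t$-Lipschitz.

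**Lemma 3.4 (Change of point).** For all $\theta$,

$$
\|G_{t,x}(\theta)-G_{t,y}(\theta)\|\le 2L\alpha_t\Big(1-\frac{|R_x\cap R_y|}{|\Omega_r|}\Big).
$$

For independent $x,y\sim P$, the *mean overlap* $\omega=\mathbb E|R_x\cap R_y|/|\Omega_r|$ satisfies $\omega\ge|\Omega_r|/|\Omega|$, with equality for the uniform law on the torus.

**Theorem 3.5 (Region optimization).** Under Assumption 3.2, $T\ge1$ steps of (1) satisfy the following.

(1) If $\mathcal L$ is convex in $\theta$ and $\alpha_t\le 2/\beta$, then

$$
\mathcal E_{\mathrm{gen}}\le(1-\omega)\frac{2L^2}{n}\sum_{t=1}^T\alpha_t .
$$

(2) If $0\le\mathcal L\le C$ and $\alpha_t\le 1/(\beta t)$, then

$$
\mathcal E_{\mathrm{gen}}\le\frac Cn+(1-\omega)\frac{L^2(T-1)}{\beta n}.
$$

*Proof.* Replace one sample point and track the expected distance between the two runs. By the lemmas, step $t$ multiplies this distance by at most $\rho_t$, and adds at most $2L(1-\omega)\alpha_t$ if it visits the replaced point. Summing over the replaced index gives both bounds. Appendix A.3 has the details. ∎

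The statement of [1] follows at once.

**Corollary 3.6 (Theorem 3.5 of [1]).** Let $M=|\Omega_r|/|\Omega|$. In setting (1), $\mathcal E_{\mathrm{gen}}\le(1-M)\frac{2L^2}{n}\sum_{t=1}^T\alpha_t$. In setting (2), for $n\ge2$,

$$
\mathcal E_{\mathrm{gen}}\le\frac Cn+\frac{2L^2(T-1)}{\beta(n-1)}-JLM^2
\qquad\text{for every } J\le J_*:=\frac{2L(T-1)}{\beta(n-1)} .
$$

*Proof.* We have $M^2\le M\le\omega$. This gives the first claim. It also shows that the last term in Theorem 3.5(2) is at most $(1-M^2)LJ_*$, which gives the second. ∎

In [1], $J$ depends on the early part of training. Appendix A.4 checks that it never exceeds $J_*$, and that the variant of [1] for the cube follows too.

### 3.2 Practical Algorithm

**Monte Carlo approximation.** In practice, [1] replaces the integral in (1) by one sampled gradient:

$$
\theta_t=\theta_{t-1}-\alpha_t\nabla\mathcal L(\theta_{t-1},z_t),\qquad z_t\text{ uniform on }R_{x_{i_t}}. \tag{2}
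$$

The $z_t$ are drawn independently given the sample, the indices and $\theta_0$. The bounds of [1, Theorem 3.12] for this iteration carry additional terms proportional to the gradient estimation error. These terms are unnecessary.

**Theorem 3.7 (Sampled region optimization).** Theorem 3.5 and Corollary 3.6 hold unchanged for iteration (2).

*Proof.* The two runs can be coupled so that, on a visit to the replaced point, they draw the same $z_t$ with probability $\omega$. This gives the same recursion as before. Appendix B has the details. ∎

## 4 Proof Analysis

The table shows which parts of the original argument are no longer needed.

| Task | Proof in [1] | This proof |
|---|---|---|
| Two different regions | Cases for disjoint and overlapping regions; a new expansion estimate on the intersection | Cancellation at one parameter |
| Mean overlap | Probability of meeting and conditional overlap | One integral of a square |
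| Convex and non-convex losses | Two derivations of the recursion | One recursion |
| Non-convex recursion | Two phases, split by the condition $\mathbb E\Vert\theta_t-\theta'_t\Vert\le2L/\beta$ | One phase |
| Solving it | Exponential, logarithmic and integral estimates, one requiring large $n$ | A telescoping product |

The common reason is that the overlap never multiplies the distance between the runs. Such a product does occur in the non-convex argument of [1], where its expectation is factored although both factors depend on the exchanged points. Here this question does not arise. Monotonicity of the step sizes is not needed either.

## 5 Conclusion

Region optimization improves the stability bound of SGD because two region gradients agree on the intersection of their regions. Inserting this fact into the standard recursion proves the theorem of Wu et al., sharpens its non-convex part, and gives the same guarantee for the sampled algorithm.

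## A Generalization Analysis in Section 3.1

### A.1 Proof for Change of Parameter (Lemma 3.3)

Suppose first that $f=\mathcal L(\cdot,z)$ is twice continuously differentiable. The eigenvalues of $\nabla^2f$ lie in $[-\beta,\beta]$, and in $[0,\beta]$ if $f$ is convex. So the symmetric Jacobian $I-\alpha_t\nabla^2f$ of the point step has norm at most $\rho_t$. For general $f$, mollify and pass to the limit: mollification preserves convexity and the constant $\beta$, and the gradients converge pointwise. Finally, $G_{t,x}$ is an average of point steps. ∎

### A.2 Proof for Change of Point (Lemma 3.4)

The two integrals in $G_{t,x}(\theta)-G_{t,y}(\theta)$ cancel on $R_x\cap R_y$. What remains has volume $2(|\Omega_r|-|R_x\cap R_y|)$, and $\|\nabla\mathcal L\|\le L$. This proves the first claim.

Let $h(z)=\Pr(z\in R_x)$, so that $\int_\Omega h=|\Omega_r|$. By independence and Cauchy–Schwarz,

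$$
\mathbb E|R_x\cap R_y|=\int_\Omega h^2\ge\frac{|\Omega_r|^2}{|\Omega|}.
$$

For the uniform law on the torus, $h$ is constant and equality holds. ∎

### A.3 Proof for Region Optimization Generalization Error (Theorem 3.5)

By conditioning, we may take $\theta_0$ and $i_1,\dots,i_T$ to be fixed. Let $\theta_t^j$ be the run in which $x_j$ is replaced by $y$. Exchanging $x_j$ and $y$ preserves their joint law with the other points, so $\mathbb E\mathcal L(\theta_T,x_j)=\mathbb E\mathcal L(\theta_T^j,y)$. Hence

$$
\mathcal E_{\mathrm{gen}}\le\frac1n\sum_{j=1}^n\mathbb E\big|\mathcal L(\theta_T,y)-\mathcal L(\theta_T^j,y)\big|. \tag{3}
$$

Put $\delta_t^j=\mathbb E\|\theta_t-\theta_t^j\|$. Then $\delta_0^j=0$, and the $j$-th summand in (3) is at most $L\delta_T^j$.

If $j\ne i_t$, both runs apply the same map at step $t$. If $j=i_t$, then

$$
\|\theta_t-\theta_t^j\|\le
\|G_{t,x_j}(\theta_{t-1})-G_{t,x_j}(\theta_{t-1}^j)\|
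+\|G_{t,x_j}(\theta_{t-1}^j)-G_{t,y}(\theta_{t-1}^j)\| .
$$

Lemma 3.3 bounds the first term. Lemma 3.4 bounds the second by a quantity that depends only on $x_j$ and $y$. Taking expectations gives, for every $j$,

$$
\delta_t^j\le\rho_t\,\delta_{t-1}^j+2L(1-\omega)\,\alpha_t\,\mathbf 1\{j=i_t\}. \tag{4}
$$

**Convex setting.** Here $\rho_t=1$. Summing (4) over $j$ and $t$ gives $\sum_j\delta_T^j\le2L(1-\omega)\sum_t\alpha_t$. With (3), this proves part (1).

**Non-convex setting.** Bound the summand $j=i_1$ in (3) by $C$. For the others, put $D_t=\sum_{j\ne i_1}\delta_t^j$ and $c=2L(1-\omega)/\beta$. By (4), $D_1=0$ and $D_t\le(1+\frac1t)D_{t-1}+\frac ct$. That is,

$$
D_t+c\le\frac{t+1}{t}\,(D_{t-1}+c).
$$

The product over $t=2,\dots,T$ telescopes to $D_T+c\le c(T+1)/2$. Therefore

$$
\mathcal E_{\mathrm{gen}}\le\frac{C+LD_T}{n}\le\frac Cn+(1-\omega)\frac{L^2(T-1)}{\beta n},
$$

which is part (2). ∎

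Inequality (3) and its use require only that the test loss be $L$-Lipschitz and, for part (2), take values in $[0,C]$. The theorem therefore also holds if Definition 3.1 is read with $\mathcal L_r^{\mathrm{region}}$ in place of $\mathcal L$.

### A.4 Comparison with the Original Constants (Corollary 3.6)

This subsection is not part of the proof. It verifies that nothing in [1, Theorem 3.5] has been weakened.

**The constant $J$.** In [1, Appendix A.3], the first phase lasts $K\le T-1$ steps, and $J$ is the sum on the left below. It satisfies

$$
\frac{2L}{\beta n}\sum_{t=2}^{K+1}\frac1t\Big(\frac Tt\Big)^{1-1/n}
\le\frac{2LT}{\beta n}\sum_{t=2}^{T}\frac1{t(t-1)}
=\frac{2L(T-1)}{\beta n}\le J_* .
$$

**The cube.** For $\Omega=[0,l]^{d+1}$ and $r<l/2$, [1] replaces $M$ by

$$
q=\Big(\frac{r^2(2l-3r)(3l-4r)}{3(l-r)^4}\Big)^{d+1}.
$$

With $a=l-r$, each coordinate of $x-y$ has an absolute value with density $2(a-s)/a^2$ on $[0,a]$. So

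$$
\omega=\Big(\int_0^r\Big(1-\frac sr\Big)\frac{2(a-s)}{a^2}\,ds\Big)^{d+1}
=\Big(\frac{r(3l-4r)}{3(l-r)^2}\Big)^{d+1}.
$$

Since $(l-r)^2-r(2l-3r)=(l-2r)^2\ge0$, we have $0\le q\le\omega$. The proof of Corollary 3.6 then applies with $q$ in place of $M$.

## B Algorithm Analysis in Section 3.2

### B.1 Proof for Sampled Region Optimization (Theorem 3.7)

Fix $\theta_0$, the indices and $j$. Given $\mathcal S$ and $y$, define the draws $z_t^j$ of a second run by the standard maximal coupling [10], independently at each step. If $i_t=j$ and $z_t\notin R_y$, draw $z_t^j$ uniformly from $R_y\setminus R_{x_j}$. Otherwise put $z_t^j=z_t$.

The sets $R_y\setminus R_{x_j}$ and $R_{x_j}\setminus R_y$ have equal volume, so $z_t^j$ is uniform on $R_y$ when $i_t=j$. The resulting run $\theta_t^j$ is thus a run of (2) with $x_j$ replaced by $y$. In particular $(\theta_T^j,y)$ has the law of $(\theta_T,x_j)$, and (3) holds.

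By Lemma 3.3 for point steps and $\|\nabla\mathcal L\|\le L$,

$$
\|\theta_t-\theta_t^j\|\le\rho_t\|\theta_{t-1}-\theta_{t-1}^j\|+2L\alpha_t\,\mathbf 1\{z_t\ne z_t^j\}.
$$

Since $\Pr(z_t\ne z_t^j)=(1-\omega)\mathbf 1\{j=i_t\}$, taking expectations gives (4). The rest of Appendix A.3, and Corollary 3.6, use only (3) and (4). ∎

## C Related Work

**Generalization of PINNs.** Other analyses use quadrature estimates [11] or Rademacher complexity [12]. They control the error through properties of the network or the function class. The theorem considered here concerns the SGD trajectory.

**Data augmentation.** The region loss has the form of a loss averaged over random translations. Bouyahia et al. [13] study such averaged losses through mutual information and the diameter of the augmentation group. Our argument instead uses the overlap of the distributions attached to two different sample points.

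## D Limitations

Like the original theorem, our results assume global Lipschitz and smoothness constants, independent collocation points and a fixed region size. They do not cover the adaptive trust region calibration of [1], optimizers such as Adam and L-BFGS, or its corollary on first-order constraints. Theorem 3.7 concerns only the generalization gap, and sampling noise may still increase the training loss.
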